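# SIBA: Optimal Accelerated Variance Reduction with One Vector of Optimizer State

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction and momentum each cost memory, and accelerated variance-reduced methods keep at least two model-sized vectors besides the weights. VAMO (Chen & Ma, 2025) is budgeted at one such vector, but its guarantee has an $O(1/b)$ error floor. We ask what the best convergence rate is under that budget, and show that one vector already gives the optimal accelerated rates. Our method, SIBA (SIngle-Buffer Acceleration), adds each full gradient to the SARAH estimator instead of overwriting it, so that the estimator's error stores the momentum. For $n$ components that are $L$-smooth and $\ell$-weakly convex, with initial gap $\Delta$, it finds an $\epsilon$-stationary point with

$$O\big(n\log\log n+\sqrt{nL\Delta}/\epsilon+\sqrt{nL\ell}\,\Delta/\epsilon^2\big)$$

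gradient evaluations. It also attains the accelerated rates for strongly convex problems and for the convex function gap. SIBA uses only the three in-place operations of SGD with Nesterov momentum. We prove that fewer do not suffice: among predetermined schedules with no error floor, heavy-ball updates reduce to a full-batch method, and mini-batch updates without a buffer cannot move.

## 1 Introduction

Fast finite-sum methods combine two devices. Variance reduction, as in SVRG (Johnson & Zhang, 2013), removes the sampling error of SGD by remembering gradient information. Momentum improves the dependence on conditioning by remembering a direction of travel. Together they give optimal complexity (Allen-Zhu, 2017; Woodworth & Srebro, 2016). For large models, however, every remembered vector costs as much as the weights.

Chen & Ma (2025) make this cost a design goal. Their memory comparison charges SVRG two vectors of optimizer state. Their method VAMO builds its snapshot gradient from function values, weights the correction by a mixing coefficient $\alpha$, and is charged one vector. In exchange, its rate $O(1/T+1/b)$ does not tend to zero at a fixed batch size $b$. This raises a question: *how much convergence speed must be given up to keep only one vector of optimizer state?*

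We show that for smooth convex and weakly convex components, the best known rates survive up to constants and a short warm-up. The difficulty is that one vector must serve as both gradient estimate and momentum. **SIBA** uses the fact that, in the inner loop of SARAH, the difference between the estimator and the true gradient is a martingale. SARAH starts this difference at zero and treats it as error. SIBA starts it at the momentum, and the inner loop preserves it in expectation. The noise added to this stored momentum is bounded by energy that the same loop dissipates, so it does not destroy acceleration. We also prove a converse: removing the buffer, or just the direct gradient step on the weights, rules out these rates for predetermined schedules.

## 2 Related Work

**Recursive estimators.** SARAH (Nguyen et al., 2017), SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) share the inner loop that we use. Condat & Richtárik (2025) analyze PAGE for weakly convex components, and our epoch analysis uses their dissipation inequality. These methods discard the estimator at each full gradient and are not accelerated. STORM (Cutkosky & Orabona, 2019) blends a recursive estimator with an exponential average, and its guarantee depends on the noise level.

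**Accelerated variance reduction.** Katyusha (Allen-Zhu, 2017), MiG (Zhou et al., 2018), Varag (Lan et al., 2019) and the methods of Zhou et al. (2022) keep at least a snapshot and its full gradient besides the weights. Driggs et al. (2022) and Yu et al. (2026) accelerate recursive estimators using separate auxiliary sequences. We know of no earlier method with one state vector that attains the optimal accelerated rates on general smooth convex sums.

**Small gradients and damped dynamics.** On average, an epoch of SIBA is an inertial proximal step (Güler, 1992). Its inner loop is a stochastic form of Hessian-driven damping (Alvarez et al., 2002). The decreasing momentum schedule follows OGM-G (Kim & Fessler, 2021). Our potential adapts the deterministic ones of Lee et al. (2021) and Suh et al. (2022), which compare each iterate with the last. Geometric epoch lengths come from Lei & Jordan (2017), and a doubly logarithmic warm-up appears in Song et al. (2020).

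**Table 1.** Vectors of optimizer state, and order of the number of gradient evaluations needed for $\mathbb E\|\nabla f\|^2\le\epsilon^2$. "Strongly convex" means convex components with a $\mu$-strongly convex average.

| Method | State | Setting | Complexity |
|---|---|---|---|
| VAMO (two-point) | 1 | nonconvex | bound has floor $O(1/b)$ |
| SARAH/PAGE, run in place | 1 | nonconvex | $n+\sqrt nL\Delta/\epsilon^2$ |
| SARAH/PAGE, run in place | 1 | strongly convex | $(n+L/\mu)\log(1/\epsilon)$ |
| Katyusha | $\ge2$ | strongly convex | $(n+\sqrt{nL/\mu})\log(1/\epsilon)$ |
| Zhou et al. (2022) | $\ge2$ | convex | $\tilde O(n+\sqrt{nL\Delta}/\epsilon)$ |
| Lan & Yang (2019) | $\ge2$ | weakly convex | $\tilde O((n\ell+\sqrt{nL\ell})\Delta/\epsilon^2)$ |
| **SIBA** | **1** | strongly convex | $(n+\sqrt{nL/\mu})\log(1/\epsilon)$ |
| **SIBA** | **1** | any $\ell\in[0,L]$ | $n\log\log n+\sqrt{nL\Delta}/\epsilon+\sqrt{nL\ell}\,\Delta/\epsilon^2$ |

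## 3 Preliminaries

We minimize $f(x)=\frac1n\sum_{i=1}^nf_i(x)$ over $\mathbb R^d$, where $f^*=\inf f>-\infty$. The initial gap $f(x_0)-f^*$ is at most $\Delta$.

### 3.1 Assumptions

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Weak convexity).** For some $\ell\in[0,L]$, every $f_i+\frac\ell2\|\cdot\|^2$ is convex.

Assumption 1 implies Assumption 2 with $\ell=L$, so the setting of Chen & Ma is included. The case $\ell=0$ is that of convex components. No bound on the gradient variance is needed.

### 3.2 Convergence Notion

A random point is $\epsilon$-stationary if $\mathbb E\|\nabla f(x)\|^2\le\epsilon^2$. Section 5 also treats the gap $\mathbb Ef(x)-f^*$. Cost means the expected number of component gradient evaluations.

### 3.3 Single-Buffer Methods

A single-buffer method holds the weights $x$, one vector $v$ initialized to zero, and a few scalars. It may execute

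$$\text{(A)}\ \ v\leftarrow av+c\nabla f_I(x),\qquad \text{(B)}\ \ x\leftarrow x+cv,\qquad \text{(C)}\ \ x\leftarrow x+c\nabla f_I(x),$$

for real $a,c$ and a mini-batch $I$. Its output is the final $x$.

Plain SGD uses only (C). Heavy-ball SGD with gradient accumulation uses (A) and (B). Nesterov momentum and quasi-hyperbolic momentum (Ma & Yarats, 2019) use all three.

### 3.4 Notations

We write $f_I=\frac1{|I|}\sum_{i\in I}f_i$, and all norms are Euclidean. For step size $\eta$ and mean epoch length $m$, set

$$\rho=\eta L,\qquad h=\eta m,\qquad \lambda=h\ell .$$

Constants in $O(\cdot)$ are absolute. Logarithms in complexity bounds are taken to be at least one.

## 4 Single-Buffer Acceleration (SIBA)

### 4.1 From SARAH to a Shared Buffer

**Algorithm 1.** One cycle of SIBA$(x,\eta,m,b,\{\alpha_s\}_{s<S})$

1. Set $v\leftarrow0$.
2. For $s=0,\dots,S-1$:
   - Set $v\leftarrow\alpha_sv+\nabla f(x)$, adding one mini-batch at a time.
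   - Draw $N$ with $\Pr(N=k)=\frac1{m+1}\big(\frac m{m+1}\big)^k$ for $k\ge0$.
   - Repeat $N$ times, each time with a fresh batch $I$ of $b$ independent uniform indices:
     - $v\leftarrow v-\nabla f_I(x)$, then $x\leftarrow x-\eta\nabla f_I(x)$;
     - $x\leftarrow x-\eta v$;
     - $v\leftarrow v+\nabla f_I(x)$.
3. Return $x$.

One inner repetition has the net effect

$$x'=x-\eta v,\qquad v'=v+\nabla f_I(x')-\nabla f_I(x),\tag{1}$$

which is the SARAH step. This in-place rewriting is elementary. The new ingredient is the mixing coefficient $\alpha_s$, which SARAH sets to zero.

Let $(x_s,v_s)$ be the state at the start of epoch $s$. Appendix A shows that, conditionally on this state,

$$\mathbb E\,x_{s+1}=x_s-h\alpha_sv_s-h\,\mathbb E\nabla f(x_{s+1}),\qquad h\,\mathbb E\,v_{s+1}=x_s-\mathbb E\,x_{s+1}.$$

So on average, an epoch extrapolates along $v_s$, takes an implicit gradient step of size $h$, and leaves its own displacement in the buffer. For convex components, $h$ can be of order $n/L$ at a cost of $O(n)$ gradients.

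### 4.2 Convergence Analysis

**Theorem 1.** *There is an absolute integer $\tau\ge16$ for which the following holds with $\bar\rho=1/(100\tau)$. Under Assumptions 1 and 2, let $1/m\le\rho\le\bar\rho$ and $\rho\lambda\le1/32$. Suppose that $S=1$ or $\lambda(S+\tau)^2\le1$. Then for any batch size, Algorithm 1 with*

$$\alpha_s=1-\frac4{S-s+\tau}$$

*satisfies*

$$\mathbb E\|\nabla f(x_S)\|^2\le\frac{400\tau^2}{(S+\tau)^2}\left(\frac{f(x_0)-\mathbb Ef(x_S)}{\eta m}+2\rho\|\nabla f(x_0)\|^2\right).\tag{2}$$

The proof is in Appendix B. Repeating cycles gives explicit complexities.

**Corollary 1.** *Under Assumptions 1 and 2, a sequence of SIBA cycles with $b=1$ returns an $\epsilon$-stationary point at the following cost.*

1. *For every $\ell\in[0,L]$,*
$$O\left(n\log\log n+\frac{\sqrt{nL\Delta}}{\epsilon}+\frac{\sqrt{nL\ell}\,\Delta}{\epsilon^2}\right).$$
*For $\ell=L$, the cost is $O(n+\sqrt nL\Delta/\epsilon^2)$.*
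2. *If $\ell=0$ and $f$ is $\mu$-strongly convex,*
$$O\left(\big(n+\sqrt{nL/\mu}\big)\log\frac{\|\nabla f(x_0)\|}{\epsilon}\right).$$

The parameters and the proof are in Appendix C.

Unlike the guarantee for VAMO, these bounds have no floor, even at $b=1$. Their leading terms also match lower bounds that allow unlimited memory:

- For strongly convex problems, the factor $\sqrt{nL/\mu}$ is necessary (Woodworth & Srebro, 2016).
- For convex problems, $\sqrt{nL\Delta}/\epsilon$ is necessary (see Zhou et al., 2022, Section 1).
- For $\ell\le L/n$ and $\epsilon^2\le\ell\Delta/10^3$, randomized linear-span methods need $\Omega(\sqrt{nL\ell}\,\Delta/\epsilon^2)$ evaluations (Zhou & Gu, 2019, Theorem 4.7).

When $\ell$ is of order $L/n$ or larger, the cycles have length one and SIBA is SARAH. At $\ell=L$ it recovers the known rate of SPIDER and PAGE.

### 4.3 Memory Efficiency of SIBA

Algorithm 1 uses only (A), (B) and (C). It stores no snapshot, previous iterate, running average or proximal center. In the accounting of Chen & Ma (2025, Appendix A), it has the optimizer state of VAMO and the dynamic memory of mini-batch SGD.

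Unlike VAMO, it differentiates every sample once per epoch. That pass is accumulated directly into $v$, and its cost is included in all our bounds. The first two assignments of an inner step share one backward pass, so an epoch costs $n+2bm$ gradients on average.

In a layered network, (A) and (C) can be applied layer by layer during backpropagation (Sohoni et al., 2019; Lv et al., 2024). The vector $v$ can then occupy the usual gradient accumulator. In that implementation SIBA needs only the two model-sized arrays that ordinary SGD already allocates.

## 5 SIBA with an Increasing Mixing Coefficient

Reversing the trend of $\alpha_s$ makes the same algorithm optimal for the convex function gap.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\ell=0$, let $x^*$ minimize $f$, and let $1/m\le\rho\le\bar\rho$. With $\alpha_s=s/(s+15)$, Algorithm 1 satisfies*

$$\mathbb Ef(x_S)-f^*\le\frac{225\big(f(x_0)-f^*+3\rho h\|\nabla f(x_0)\|^2\big)+21\|x_0-x^*\|^2/h}{(S+15)^2}.\tag{3}$$

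*If $\|x_0-x^*\|\le D$, a warm-up followed by one such cycle achieves $\mathbb Ef(x)-f^*\le\epsilon$ at cost $O(n\log n+D\sqrt{nL/\epsilon})$.*

The proof is in Appendix D. Up to the warm-up term, this matches the lower bound $\Omega(n+D\sqrt{nL/\epsilon})$ of Woodworth & Srebro (2016).

## 6 Necessity of the Three Operations

A *schedule* is a finite, possibly random list of instructions (A), (B), (C), drawn before the run. It may depend on $n,L,\Delta,\epsilon$, but not otherwise on the instance or its dimension. Coefficients may have any sign and size, and batches may come in any order.

Call a schedule *floor-free* if, on every instance with convex $L$-smooth components and a unique minimizer, a run started at the minimizer returns it almost surely. Any guarantee of the form $\mathbb E\|\nabla f(x)\|^2\le\text{const}\cdot(f(x_0)-f^*)$ forces this property, and SIBA has it.

**Theorem 3.** *Consider a floor-free schedule with expected cost $T$.*

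1. *If it uses only (C), with batches of size less than $n$, then almost surely it never moves.*
2. *If it uses only (A) and (B), then almost surely it is equivalent to a heavy-ball method that uses only full gradients and costs no more. Moreover, on some convex quadratic instance with initial gap $\Delta$,*
$$\mathbb E\|\nabla f(x)\|^2\ge\frac{L\Delta}{(1+4T/n)^2}.$$

The proof is in Appendix E. It uses the polynomial viewpoint of Arjevani & Shamir (2016). Floor-free heavy-ball schedules therefore need order $n\sqrt{L\Delta}/\epsilon$ gradients as $\epsilon\to0$. Allowing (C), which adds no state, lowers this cost by a factor $\sqrt n$.

## 7 Conclusion

One vector of optimizer state is enough for optimal accelerated variance reduction, because a recursive gradient estimator can carry the momentum in its error. Among floor-free schedules, both this vector and the direct gradient step are necessary.

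The results are theoretical. We report no experiments, and the constants are large and unoptimized. Theorem 3 does not cover adaptive coefficients or guarantees that depend on a variance bound. We leave open whether one vector can also give Katyusha's linear speedup in the batch size, or the $n^{3/4}$ rates for convex averages of nonconvex components.

## Appendix A. Second-Order Moments of One Epoch

Replacing $(f_i,v,\eta)$ by $(hf_i,hv,\eta/h)$ leaves the iterates, $\rho$ and $\lambda$ unchanged. When analyzing a single cycle we therefore assume $h=1$, so that $\eta=1/m$ and $\ell=\lambda$.

Let $\mathbb E_s$ denote expectation conditional on the history before epoch $s$. Put

$$g_s=\nabla f(x_s),\qquad A_s=\mathbb E\|v_s\|^2,\qquad B_s=\mathbb E\|g_s\|^2,\qquad C_s=\mathbb E\langle g_s,v_s\rangle .$$

Since $v_0=0$, we have $A_0=C_0=0$.

**Proposition 1.** *Let $h=1$, $1/m\le\rho\le1/2$ and $\rho\lambda\le1/32$. All iterates have finite second moments. There are random vectors $\zeta_s$ and numbers $W_s\ge0$ such that*

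$$v_{s+1}=\alpha_sv_s+g_{s+1}+\zeta_s,\qquad \mathbb E_s\zeta_s=0,\qquad\mathbb E\|\zeta_s\|^2\le\rho W_s,\tag{4}$$

$$\mathbb E_s[x_s-x_{s+1}]=\mathbb E_sv_{s+1},\qquad \mathbb E\|x_{s+1}-x_s\|^2\le6A_{s+1},\tag{5}$$

$$\mathbb E[f(x_s)-f(x_{s+1})]\ge\tfrac12\big(A_{s+1}+B_{s+1}-\alpha_s^2A_s\big)-\tfrac32\rho W_s,\tag{6}$$

$$\begin{aligned}W_s&\le\mathbb E\|\alpha_sv_s+g_s\|^2-(1-4\lambda)A_{s+1}\\&\le2\alpha_sC_s-2C_{s+1}+B_s+B_{s+1}+4\lambda A_{s+1}.\end{aligned}\tag{7}$$

*For every square-integrable $z$ determined before epoch $s$,*

$$\mathbb E\|x_{s+1}-z\|^2-\mathbb E\|x_s-z\|^2=-2\mathbb E\langle v_{s+1},x_{s+1}-z\rangle+A_{s+1}/m.\tag{8}$$

*Proof.* Condition on the history. Run (1) indefinitely from $y_0=x_s$ and $w_0=\alpha_sv_s+g_s$, producing $(y_k,w_k)$. Then $(x_{s+1},v_{s+1})=(y_N,w_N)$, with $N$ independent of this sequence. Define

$$p_k=y_{k+1}-y_k=-\eta w_k,\qquad\delta_k=w_{k+1}-w_k,\qquad e_k=w_k-\nabla f(y_k)-\alpha_sv_s .$$

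The step $p_k$ is determined before the batch that defines $\delta_k$ is drawn. Hence $e_k$ is a martingale with $e_0=0$, whose increments are the centered $\delta_k$.

*One inner step.* The batch function is $L$-smooth and $\ell$-weakly convex. Cocoercivity of the gradient of $f_I+\frac\ell2\|\cdot\|^2$ gives (Condat & Richtárik, 2025, Lemma 2.1)

$$\|\delta_k\|^2\le(L-\ell)\langle\delta_k,p_k\rangle+L\ell\|p_k\|^2 .$$

Also $\langle\delta_k,p_k\rangle\ge-\ell\|p_k\|^2$. Therefore

$$\omega_k:=\mathbb E\big[\langle\delta_k,p_k\rangle+2\ell\|p_k\|^2\big]\ge0\qquad\text{and}\qquad\mathbb E\|\delta_k\|^2\le L\omega_k.$$

It follows that

$$\begin{aligned}
\mathbb E\|w_{k+1}\|^2-\mathbb E\|w_k\|^2&\le-\omega_k/\eta+4\eta\ell\,\mathbb E\|w_k\|^2,\\
\mathbb E\|e_{k+1}\|^2-\mathbb E\|e_k\|^2&\le L\omega_k,\\
\mathbb Ef(y_{k+1})-\mathbb Ef(y_k)&\le-\eta\,\mathbb E\langle\nabla f(y_k),w_k\rangle+\omega_k .
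\end{aligned}\tag{9}$$

The first line expands the square and uses $L\le1/\eta$. The third uses weak convexity in the form $f(y_{k+1})-f(y_k)\le\langle\nabla f(y_{k+1}),p_k\rangle+\frac\ell2\|p_k\|^2$.

*Integrability.* Let $H_k=\sum_{j<k}\mathbb E\|w_j\|^2$. The first two lines of (9) give $\mathbb E\|e_k\|^2\le\rho\|w_0\|^2+4\rho\eta\ell H_k$. Smoothness and $\rho\le1/2$ give

$$f(y_{k+1})\le f(y_k)-\tfrac\eta2\|w_k\|^2+\eta\|e_k+\alpha_sv_s\|^2 .$$

Sum this inequality and use $f\ge f^*$. We obtain

$$H_k\le c_0(1+k)+\frac{16\rho\lambda}m\sum_{j<k}H_j,$$

where $c_0$ does not depend on $k$ and grows at most quadratically in $(x_s,v_s)$. By Gronwall's inequality, $H_k\le c_0(1+k)(1+\frac1{2m})^k$. Since $(1+\frac1{2m})\frac m{m+1}<1$, every function of $(y_N,w_N)$ with at most quadratic growth is integrable. Induction on $s$ gives finite unconditional second moments.

*Stopping at $N$.* We have $m\Pr(N=k)=(m+1)\Pr(N=k+1)$. So every sequence $(\xi_k)$ with $\mathbb E|\xi_N|<\infty$ satisfies

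$$\mathbb E\xi_N-\xi_0=m\,\mathbb E[\xi_{N+1}-\xi_N].\tag{10}$$

Set $\zeta_s=e_N$ and $W_s=(m/\eta)\mathbb E\omega_N$, now also averaging over the history. Applying (10) to the three lines of (9) gives the first inequality of (7), then (4), and then

$$\mathbb E[f(x_s)-f(x_{s+1})]\ge C_{s+1}-W_s/m\ge C_{s+1}-\rho W_s.$$

By (4),

$$A_{s+1}-2C_{s+1}+B_{s+1}=\alpha_s^2A_s+\mathbb E\|\zeta_s\|^2 .$$

Substituting this identity gives (6) and the second inequality of (7).

Applying (10) to $\mathbb Ey_k$ gives the first part of (5), and applying it to $\mathbb E\|y_k-z\|^2$ gives (8). With $z=x_s$, Young's inequality in (8) yields

$$\mathbb E\|x_{s+1}-x_s\|^2\le\tfrac12\mathbb E\|x_{s+1}-x_s\|^2+(2+1/m)A_{s+1},$$

which completes (5). ∎

For a cycle of length one, (7) gives $W_0\le B_0+4\lambda A_1$. Insert this in (6) and use $6\rho\lambda\le1/2$. After undoing the normalization,

$$\mathbb E\Big[f(x_1)+\tfrac h2\|\nabla f(x_1)\|^2\Big]\le f(x_0)+\tfrac32\rho h\|\nabla f(x_0)\|^2.\tag{11}$$

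## Appendix B. Proof of Theorem 1

For $S=1$, (11) shows that the bracket in (2) is at least $\frac12\mathbb E\|\nabla f(x_1)\|^2$, which suffices.

Otherwise, normalize $h=1$ and put $t_s=S-s+\tau$ and $K=t_0$. Then $\lambda\le K^{-2}\le t_s^{-2}$. Extend $\alpha_s=1-4/t_s$ to $s=S$, and define

$$\phi_s=\mathbb E[f(x_s)-f(x_S)],\qquad\Sigma_1=\sum_{s=1}^S\Big(\frac{A_s}{t_s}+B_s\Big),\qquad\Sigma_2=\sum_{s=1}^S\Big(\frac{A_s}{t_s^4}+\frac{B_s}{t_s^2}\Big).$$

**Step 1: the total noise.** Take the weights $\pi_s\equiv1$ or $\pi_s=t_s^{-2}$. In both cases $1-2/t_s\le\pi_{s-1}/\pi_s\le1$. Multiply (7) by $\pi_s$ and sum over $s<S$.

The coefficient of $C_s$ is $2(\pi_s\alpha_s-\pi_{s-1})$ for $1\le s<S$, and $-2\pi_{S-1}$ for $s=S$. Each has absolute value at most $2\tau\pi_s/t_s$. Using $2|C_s|/t_s\le A_s/t_s^2+B_s$, $\lambda\le t_s^{-2}$ and $\tau+4\le2\tau$, we get

$$\sum_{s<S}\pi_sW_s\le\pi_0B_0+2\tau\sum_{s=1}^S\pi_s\Big(\frac{A_s}{t_s^2}+B_s\Big).\tag{12}$$

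**Step 2: the energy bound.** Sum (6) and use $1-\alpha_s^2\ge1/t_s$. With (12) for $\pi_s\equiv1$, this gives

$$\phi_0\ge\tfrac12\Sigma_1-\tfrac32\rho(B_0+2\tau\Sigma_1).$$

Since $\rho\tau\le1/100$,

$$\Sigma_1\le4\phi_0+6\rho B_0.\tag{13}$$

**Step 3: a potential based on the expected remaining displacement.** The final iterate is correlated with all the noise, so we work with its conditional mean. Let

$$q_s=\mathbb E_s[x_s-x_S],\qquad P_s=\mathbb E\langle v_s,q_s\rangle,\qquad R_s=\mathbb E\|q_s\|^2 .$$

By (5), the vector $\nu_s=v_{s+1}+q_{s+1}-q_s$ has $\mathbb E_s\nu_s=0$. Hence

$$R_s=A_{s+1}+2P_{s+1}+R_{s+1}-\mathbb E\|\nu_s\|^2.\tag{14}$$

Let $\Lambda_s=\frac\lambda2\mathbb E\|x_{s+1}-x_S\|^2$. Weak convexity gives $\phi_{s+1}\le\mathbb E\langle g_{s+1},q_{s+1}\rangle+\Lambda_s$. Add $C_{s+1}$ to both sides and substitute $g_{s+1}=v_{s+1}-\alpha_sv_s-\zeta_s$ on the right:

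$$\phi_{s+1}+C_{s+1}\le A_{s+1}+P_{s+1}-\alpha_sP_s-\mathbb E\langle\zeta_s,\nu_s\rangle+\Lambda_s.\tag{15}$$

Define

$$a_s=t_s^{-2},\qquad\beta_s=(t_s-1)^{-2}-t_s^{-2},\qquad\gamma_s=t_s^{-4}+60\,t_s^{-5},$$

$$U_s=a_s\big(\phi_s+\tfrac12\alpha_s^2A_s\big)-\beta_s\alpha_sP_s-\gamma_sR_s .$$

Bound the three terms of $U_s$ from below by (6), (15) and (14), respectively. The terms in $\phi_{s+1}$ cancel in $U_s-U_{s+1}$ because $a_s+\beta_s=a_{s+1}$. The correlation term is absorbed by

$$\beta_s\mathbb E\langle\zeta_s,\nu_s\rangle+\gamma_s\mathbb E\|\nu_s\|^2\ge-\frac{\beta_s^2}{4\gamma_s}\rho W_s .$$

The result is

$$\begin{aligned}U_s-U_{s+1}\ge{}&\tfrac{a_s}2B_{s+1}+\beta_sC_{s+1}+XA_{s+1}-2YP_{s+1}+VR_{s+1}\\&-\Big(\tfrac32a_s+\frac{\beta_s^2}{4\gamma_s}\Big)\rho W_s-\beta_s\Lambda_s,\end{aligned}\tag{16}$$

where

$$X=\tfrac12a_s-\beta_s-\gamma_s-\tfrac12a_{s+1}\alpha_{s+1}^2,\qquad 2Y=\beta_s+2\gamma_s-\beta_{s+1}\alpha_{s+1},\qquad V=\gamma_{s+1}-\gamma_s .$$

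These coefficients are fixed rational functions of $u=1/t_{s+1}$. We have $a_{s+1}=u^2$, $\alpha_{s+1}=1-4u$ and $\gamma_{s+1}=u^4(1+60u)$. As $u\to0$,

$$\begin{aligned}a_s&=u^2\big(1-2u+3u^2+O(u^3)\big),&\gamma_s&=u^4\big(1+56u-290u^2+O(u^3)\big),\\ \beta_s&=u^3\big(2-3u+4u^2+O(u^3)\big),&\beta_{s+1}&=u^3\big(2+3u+4u^2+O(u^3)\big).\end{aligned}$$

Consequently,

$$X=u^3\big(1-\tfrac92u+O(u^2)\big),\qquad Y=u^4\big(2+62u+O(u^2)\big),\qquad V=u^5\big(4+290u+O(u^2)\big).$$

Thus $X-Y^2/V=6u^4+O(u^5)$. Also $\beta_s^2/a_s=4u^4+O(u^5)$ and $\beta_s^2/(4\gamma_s)=u^2+O(u^3)$. We now fix the absolute integer $\tau\ge16$ so that, for all $0<u\le1/\tau$,

$$V>0,\qquad X-\frac{Y^2}V-\frac{\beta_s^2}{a_s}\ge u^4,\qquad\frac{\beta_s^2}{4\gamma_s}\le\frac32a_s,\qquad a_s\ge\frac{u^2}2 .$$

Completing squares gives

$$VR_{s+1}-2YP_{s+1}\ge-\frac{Y^2}VA_{s+1},\qquad\frac{a_s}4B_{s+1}+\beta_sC_{s+1}\ge-\frac{\beta_s^2}{a_s}A_{s+1}.$$

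So (16) implies

$$U_s-U_{s+1}\ge\frac18\Big(\frac{A_{s+1}}{t_{s+1}^4}+\frac{B_{s+1}}{t_{s+1}^2}\Big)-3\rho a_sW_s-\beta_s\Lambda_s.\tag{17}$$

**Step 4: summation.** By (5) and Cauchy–Schwarz, $\Lambda_s\le3\lambda t_{s+1}\sum_{j=s+2}^SA_j$. Since $\beta_s\le2t_{s+1}^{-3}$,

$$\sum_{s<S}\beta_s\Lambda_s\le6\lambda\sum_{j=1}^SA_j\sum_{t>t_j}t^{-2}\le\frac{6\Sigma_1}{K^2}.$$

We have $U_0\le\phi_0/K^2$ because $v_0=0$, and $U_S\ge0$ because $q_S=0$ and $\phi_S=0$. Sum (17), and apply (12) with $\pi_s=a_s$ together with (13):

$$\tfrac18\Sigma_2\le\frac{25\phi_0+39\rho B_0}{K^2}+6\rho\tau\Sigma_2 .$$

Since $6\rho\tau\le1/16$, we obtain $\Sigma_2\le400(\phi_0+2\rho B_0)/K^2$. Finally $B_S\le\tau^2\Sigma_2$, and undoing the normalization gives (2). ∎

## Appendix C. Proof of Corollary 1

Set

$$m=\max\{n,1/\bar\rho\},\qquad\rho=\min\Big\{\bar\rho,\sqrt{L/(32m\ell)}\Big\},\qquad h=\rho m/L,$$

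with the convention $1/0=\infty$. Then $\rho\ge1/m$ and $\rho\lambda\le1/32$. Each epoch costs $O(n)$.

**Warm-up.** Define $\rho_0=1/m$, $\rho_{j+1}=\min\{\rho,\sqrt{\rho_j/3}\}$ and $h_j=\rho_jm/L$. For $j=1,2,\dots$, run a cycle of length one with step size $\rho_j/L$, until $\rho_j=\rho$.

Let $\Psi_j=\mathbb E[f-f^*+\frac{h_j}2\|\nabla f\|^2]$, evaluated after $j$ of these cycles. Since $\|\nabla f\|^2\le2L(f-f^*)$, we have $\Psi_0\le2\Delta$. Since $3\rho_{j+1}h_{j+1}\le h_j$, inequality (11) gives $\Psi_{j+1}\le\Psi_j$. The warm-up therefore ends at a point with

$$\mathbb E\big[f-f^*+\tfrac h2\|\nabla f\|^2\big]\le2\Delta.\tag{18}$$

Until the cap is reached, $3\rho_j=(3/m)^{2^{-j}}$. So the warm-up takes at most $\lceil\log_2\log_2m\rceil$ epochs, and at most one when $\ell=L$.

**Part 1.** Let $M=\Delta/(h\epsilon^2)$ and choose

$$S=\max\Big\{1,\min\big\{\lfloor\lambda^{-1/2}\rfloor-\tau,\ \lceil\sqrt M\rceil\big\}\Big\},\qquad\theta=\frac{400\tau^2}{(S+\tau)^2},\qquad J=\lceil4\theta M\rceil .$$

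Theorem 1 applies to this $S$. Let $G_j$ be the expected squared gradient norm after the warm-up and $j$ further cycles of length $S$. Sum (2) over these cycles, so that the function values telescope. Using (18) and $2\rho\theta\le1/2$,

$$\sum_{j=1}^JG_j\le\frac{2\theta\Delta}h+\frac12\sum_{j=1}^JG_j .$$

Hence $\frac1J\sum_{j=1}^JG_j\le\epsilon^2$. Draw $j$ uniformly from $\{1,\dots,J\}$ in advance and stop after $j$ cycles. The output is $\epsilon$-stationary, and no iterate has to be stored.

The number of epochs after the warm-up is at most $JS=O(S+M/(S+\tau))$. We have $S\le1+\sqrt M$ and $S+\tau\ge\max\{1,\frac12\min\{\lambda^{-1/2},\sqrt M\}\}$. There are two cases.

- If $\rho=\bar\rho$, then $h=\Theta(n/L)$. The cost is $O(n(1+\sqrt M+M\sqrt\lambda))$, which is $O(n+\sqrt{nL\Delta}/\epsilon+\sqrt{nL\ell}\,\Delta/\epsilon^2)$.
- Otherwise $h=\Theta(\sqrt{n/(L\ell)})$. The cost is $O(n(1+M))$, which is $O(n+\sqrt{nL\ell}\,\Delta/\epsilon^2)$.

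Adding the warm-up proves the general bound. For $\ell=L$, use also $\sqrt{nL\Delta}/\epsilon\le n+L\Delta/\epsilon^2$.

**Part 2.** Here $\lambda=0$ and $h=\Theta(n/L)$, and no warm-up is needed. Strong convexity gives $f(x_0)-f^*\le\|\nabla f(x_0)\|^2/(2\mu)$. With $S=\lceil30\tau\sqrt{1+1/(\mu h)}\rceil$, inequality (2) shows that each cycle divides $\mathbb E\|\nabla f\|^2$ by at least four. Each cycle costs $O(n+\sqrt{nL/\mu})$. ∎

## Appendix D. Proof of Theorem 2

Normalize $h=1$. In this appendix set

$$t_s=s+15,\qquad\phi_s=\mathbb Ef(x_s)-f^*,\qquad P_s=\mathbb E\langle v_s,x_s-x^*\rangle,\qquad R_s=\mathbb E\|x_s-x^*\|^2 .$$

By (8),

$$2P_{s+1}=R_s-R_{s+1}+A_{s+1}/m.\tag{19}$$

Convexity gives $\phi_{s+1}\le\mathbb E\langle g_{s+1},x_{s+1}-x^*\rangle$. By (4) and (5),

$$|\mathbb E\langle\zeta_s,x_{s+1}-x^*\rangle|=|\mathbb E\langle\zeta_s,x_{s+1}-x_s\rangle|\le\sqrt{6\rho W_sA_{s+1}}\le\tfrac14A_{s+1}+6\rho W_s .$$

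Substituting $g_{s+1}=v_{s+1}-\alpha_sv_s-\zeta_s$ and using (5) again, we obtain

$$\phi_{s+1}\le P_{s+1}-\alpha_sP_s+\alpha_s\mathbb E\langle v_s,v_{s+1}\rangle+\tfrac14A_{s+1}+6\rho W_s.\tag{20}$$

**Weighted sums.** Multiply (20) by $t_s$ and sum. By (19), the terms in $P$ add up to

$$SP_S+14\sum_{s=1}^SP_s=SP_S+7(R_0-R_S)+\frac7m\sum_{s=1}^SA_s .$$

Use $SP_S-7R_S\le S^2A_S/28$ and $\alpha_s\mathbb E\langle v_s,v_{s+1}\rangle\le(A_s+A_{s+1})/2$. This gives

$$\sum_{s<S}t_s\phi_{s+1}\le7R_0+\frac{S^2}{28}A_S+2\sum_{s=1}^St_sA_s+6\rho\sum_{s<S}t_sW_s.\tag{21}$$

Next multiply (6) by $t_s^2$ and sum. We have $\phi_s\ge0$ and $t_{s+1}^2-t_s^2\le3t_s$. For $s\ge1$ we also have $\frac12(t_{s-1}^2-s^2)\ge7t_s$ and $t_{s-1}^2\ge t_s^2/2$. Hence

$$t_S^2\phi_S+\frac{S^2}2A_S+\sum_{s=1}^S\Big(7t_sA_s+\frac{t_s^2}4B_s\Big)\le225\phi_0+3\sum_{s<S}t_s\phi_{s+1}+\frac32\rho\sum_{s<S}t_s^2W_s .$$

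Let $\Sigma_3=\frac13S^2A_S+\sum_{s=1}^S(t_sA_s+\frac14t_s^2B_s)$. Inserting (21) and using $t_s\ge15$ yields

$$t_S^2\phi_S+\Sigma_3\le225\phi_0+21R_0+3\rho\sum_{s<S}t_s^2W_s.\tag{22}$$

**The noise term.** Sum (7) with weights $t_s^2$. For $1\le s<S$, the coefficient of $C_s$ has absolute value $2(13t_s+1)\le28t_s$. So index $s$ contributes at most $14t_sA_s+3t_s^2B_s$. Index $S$ contributes at most $t_S^2(A_S+2B_S)$, and $t_S^2\le30(S^2/3+t_S)$. Therefore

$$\sum_{s<S}t_s^2W_s\le225B_0+30\Sigma_3 .$$

Since $90\rho\le1$, inequality (22) gives $t_S^2\phi_S\le225(\phi_0+3\rho B_0)+21R_0$. Undoing the normalization proves (3).

**Warm-up and cost.** For a cycle of length one, add (20) and (6). Using (19), $m\ge2$ and $W_0\le B_0$, we get

$$\tfrac12R_1+2\phi_1+\tfrac12B_1\le\tfrac12R_0+\phi_0+\tfrac{15}2\rho B_0 .$$

In the original scale, define

$$\Phi_h(x)=\tfrac12\|x-x^*\|^2+2h(f(x)-f^*)+\tfrac{h^2}2\|\nabla f(x)\|^2 .$$

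Since $\rho\le1/60$, the previous inequality gives $\mathbb E\Phi_h(x_1)\le\Phi_{h'}(x_0)$ whenever $h\le2h'$.

Initially $\Phi_{1/L}(x_0)\le2D^2$. Take $b=1$ and $m=\max\{n,1/\bar\rho\}$. Run cycles of length one, doubling $h$ from $1/L$ and capping it at $\bar\rho m/L$. After $O(\log n)$ epochs we have $h=\Theta(n/L)$ and $\mathbb E\Phi_h\le2D^2$.

Starting from this point, (3) bounds the expected gap by $226D^2/(hS^2)$. Taking $S=\lceil D\sqrt{226/(h\epsilon)}\rceil$ gives the stated cost. ∎

## Appendix E. Proof of Theorem 3

**Normal form.** A list of instructions (A) and (B) can be grouped into blocks $j=1,\dots,J$ of the form

$$v\leftarrow a_jv+\sum_{i=1}^nw_{j,i}\nabla f_i(x),\qquad x\leftarrow x+c_jv .$$

Its cost is at least $\sum_j|\operatorname{supp}w_j|$. The following reductions preserve the output, decrease $J$, and do not increase this sum.

- If $c_j=0$ and $j<J$, merge blocks $j$ and $j+1$ into the block $(a_{j+1}a_j,\ a_{j+1}w_j+w_{j+1},\ c_{j+1})$. If $c_J=0$, delete block $J$.
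- If $w_j=0$ and $j>1$, delete block $j$, add $c_ja_j$ to $c_{j-1}$, and multiply $a_{j+1}$ by $a_j$ if that block exists. If $w_1=0$, delete block 1, which does nothing because $v$ starts at zero.

We may therefore assume that every $c_j$ and every $w_j$ is nonzero. A list of instructions (C) with nonzero coefficients already has this form, with $a_j=0$ and $c_j=1$.

**Every block uses a full gradient.** Consider the one-dimensional instances

$$f_i(x)=\tfrac12\kappa_ix^2+\xi_ix,\qquad\kappa\in(0,L)^n,\qquad\textstyle\sum_i\xi_i=0,$$

started at their minimizer $x_0=0$. For a fixed list, the output is a polynomial in $(\kappa,\xi)$. Since the schedule is floor-free, almost surely this polynomial vanishes at all rational instances simultaneously. It then vanishes on all of $\mathbb R^n\times\mathbf 1^\perp$.

Suppose that some $w_j$ is not a multiple of $\mathbf 1$, and take the first such $j$. Choose $\xi\perp\mathbf 1$ with $\langle w_j,\xi\rangle\ne0$. Before block $j$ we have $x=v=0$. By induction, after block $k\ge j$ both $x$ and $v$ have degree at most $k-j$ in $\kappa$. The part of $x$ of degree $k-j$ is

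$$c_j\langle w_j,\xi\rangle\prod_{r=j+1}^kc_r\langle w_r,\kappa\rangle .$$

For $k=J$ this is a nonzero polynomial, which is a contradiction.

Hence every $w_j$ is a nonzero multiple of $\mathbf 1$. A single batch of size less than $n$ cannot produce such a vector, which proves part 1. It also proves the equivalence in part 2, and shows that $nJ$ is at most the cost.

**The lower bound.** Let $J_0=\lfloor2T/n\rfloor$ and $Q=2J_0+1$. By Markov's inequality, $J\le J_0$ with probability at least $1/2$.

We use the interpolation formula of Riesz (1914). For $k=1,\dots,2Q$, put

$$\vartheta_k=\frac{(2k-1)\pi}{2Q},\qquad p_k=\frac1{4Q^2\sin^2(\vartheta_k/2)}.$$

Then $\sum_kp_k=1$, and every trigonometric polynomial $\psi$ of degree at most $Q$ satisfies

$$\psi'(0)=Q\sum_{k=1}^{2Q}(-1)^{k+1}p_k\psi(\vartheta_k).$$

By Cauchy–Schwarz, $\psi'(0)^2\le Q^2\sum_kp_k\psi(\vartheta_k)^2$.

Let every component equal $\frac12x^\top Hx$ on $\mathbb R^{2Q}$, where $H$ is diagonal with $H_{kk}=L\sin^2\vartheta_k\in(0,L]$. Start at $x_{0,k}=\sqrt{2\Delta p_k/H_{kk}}$, so that the initial gap is $\Delta$.

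When $J\le J_0$, the output is $r(H)x_0$ for a polynomial $r$ of degree at most $J_0$ with $r(0)=1$. Take $\psi(\vartheta)=\sin\vartheta\cdot r(L\sin^2\vartheta)$, which has degree at most $Q$ and $\psi'(0)=1$. Then

$$\|\nabla f(x)\|^2=2L\Delta\sum_kp_k\psi(\vartheta_k)^2\ge\frac{2L\Delta}{Q^2}.$$

Taking expectations and using $Q\le1+4T/n$ completes the proof. ∎
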